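# Path-Space and Particle-Space Sequential Monte Carlo for Diffusion Models Agree to Order 1/N on Every Resampling Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) can steer a diffusion model toward a reward in two ways. `AFDPS` weights particles using derivatives of the reward, while `URGE` weights trajectories using a Girsanov ratio. Wang et al. (2026) showed that the two have the same mean-field generator, and that `URGE` is unbiased in a limit of small steps and many particles. We prove sharp finite-particle versions of both results, under the same assumptions on the model. With $N$ particles, the output laws of `URGE` and `AFDPS` are within $C/N$ in total variation, for any guidance with bounded gradient and any number $K$ of resampling steps. The rate $1/N$ is optimal on every grid. By contrast, the largest bias over time of either method has exact order $K/(N+K)$ on uniform grids, for every model whose intermediate reward is not the exact log-value function. The two methods therefore agree even when both are far from the target.

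## 1 Introduction

A diffusion model (Song et al., 2021) generates a sample by integrating
$$dX_t=v(X_t,t)\,dt+V(t)\,dW_t,\qquad 0\le t\le T. \tag{1}$$
Inference-time scaling spends extra computation to tilt the law of $X_T$ by $e^{r}$, where $r$ is a reward. The cheapest attempt is guidance, which adds $V^2\nabla G$ to the drift for some potential $G$. In general, guidance alone produces the wrong law.

SMC corrects this by weighting and resampling $N$ particles. `FK-Corrector` (Skreta et al., 2025) and `AFDPS` (Chen et al., 2025) derive their weights from the Fokker–Planck equation, and need the score or the Laplacian of the reward. `URGE` (Wang et al., 2026) uses a likelihood ratio on path space. Wang et al. support it with two theorems. Their Theorem 3.1 says that its bias vanishes as $\Delta t\to0$ and $N\to\infty$. Their Theorem 3.3 says that the path weight, averaged given the endpoint, has the particle-space weight as its infinitesimal rate.

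Neither theorem compares the algorithms at finite $N$. The averaging discards a fluctuation of size $\sqrt{\Delta t}$ and keeps a signal of size $\Delta t$. A finite population is resampled according to that fluctuation about $1/\Delta t$ times. This leads to our question.

> **Do path weights and particle weights generate the same samples when the number of particles is finite?**

We show that they do, up to an error $C/N$ that does not accumulate over resampling steps.

Earlier finite-particle bounds compare one algorithm with its target. Bias bounds of order $K/N$ are classical for bounded, stable Feynman–Kac models (Del Moral, 2004). Zhu and Lu (2026) obtain this order for reward tilting with bounded value ratios and uniformly small Bellman error. Golowich et al. (2026) and Strasman et al. (2026) give bounds with an $N^{-1/2}$ term under other hypotheses. The closest work is Zhu et al. (2026). They construct one Brownian example with terminal bias $\Theta(K/N)$ for $2\le K\le N$, and then avoid resampling by a Metropolis correction. Chopin et al. (2022) study fine grids at fixed $N$, for weights $1+O(\Delta t)$ and schemes other than multinomial resampling. Hairer and Weare (2014) treat the instability caused by weights $1+O(\sqrt{\Delta t})$ in diffusion Monte Carlo. A comparison that passes through the target is limited by the bias, so it cannot give the rate $1/N$.

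**Contribution.**

- We prove that `URGE` and `AFDPS` agree to order $1/N$, uniformly over grids, for the joint law of any fixed number of outputs (Theorem 3.3). This includes $G=0$, where `URGE` uses only values of $r$. The rate is optimal (Proposition 4.1).
- We determine the order of the largest bias over time for every model with an inexact intermediate reward, allowing unbounded rewards and Bellman errors (Theorem 3.1). With resampling at every step, it vanishes exactly when $N\Delta t\to\infty$. When $1\ll N\ll K$, `URGE` reduces to uncorrected guidance by $\nabla r$.
- We show that the partner of `URGE` is the particle-space scheme guided by $r$, whatever $G$ is. The analogous statement for `FK-Corrector` is false (Proposition 4.1).

| Result | Scope | Bias | `URGE` versus `AFDPS` |
|---|---|---|---|
| Wang et al. (2026) | general models, in the limit | tends to $0$ | same mean-field generator |
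| Zhu and Lu (2026) | bounded ratios and Bellman error | $O(K/N)$ | not compared |
| Zhu et al. (2026) | one example, $K\le N$ | $\Theta(K/N)$ at time $T$ | not compared |
| **This paper** | general models, finite $N,K$ | $\Theta(K/(N+K))$, worst time | $O(1/N)$, optimal |

*Table 1: Guarantees for SMC with multinomial resampling.*

## 2 Methodology: Two Particle Systems for One Tilted Flow

We work under Assumption A.1, which is implied by Assumption A.1 of Wang et al. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, $e_\lambda(x)=e^{\lambda\langle x\rangle}$ and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. Constants $C$ may depend on $d$, $T$, the initial law, the bounds in the assumptions, and fixed exponents. They never depend on $N$, the grid, or the number $n$ of outputs.

### 2.1 The Reward-Tilted Flow

Let $r(x,t)$ interpolate the terminal reward $r(\cdot,T)$, and let $p_t$ be the marginal of (1) started from $p_0=\mathcal N(0,I_d)$. With expectation under (1), define
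$$Q_{s,t}f(x)=\mathbb E\big[e^{r(X_t,t)-r(x,s)}f(X_t)\,\big|\,X_s=x\big],\qquad Z_t=q_0(Q_{0,t}1),\qquad q_t=q_0Q_{0,t}/Z_t .$$
We allow two initial laws. For $q_0=p_0$, the law $q_t$ is the limit in Theorem 3.1 of Wang et al. For $q_0\propto p_0e^{r(\cdot,0)}$, we have $q_t\propto p_te^{r(\cdot,t)}$.

Call $r$ **exact** if $Q_{t,T}1$ is $q_t$-almost surely constant for every $t$. This means that $r(x,t)$ equals $\log\mathbb E[e^{r(X_T,T)}\mid X_t=x]$ up to a function of time. Otherwise call $r$ **inexact**.

### 2.2 Infinitesimal Perspective: `AFDPS`

Let $\mathbb P^G$ be the law of (1) with drift $v+V^2\nabla G$. `AFDPS` moves particles under $\mathbb P^r$ and weights them by $\exp\int a(X_u,u)\,du$, where
$$a=\partial_tr+v\cdot\nabla r+\tfrac12V^2\big(\Delta r+|\nabla r|^2\big).$$
This is the Bellman residual of $r$. It can be unbounded, but $|a(x,t)|\le C\langle x\rangle$.

### 2.3 Path Perspective: `URGE`

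`URGE` moves particles under $\mathbb P^G$. Its weight on $[s,t]$ is
$$w=\exp\Big(r(X_t,t)-r(X_s,s)-\int_s^tV\nabla G\cdot dW-\tfrac12\int_s^tV^2|\nabla G|^2du\Big). \tag{2}$$
With $\sigma=V\nabla(r-G)$, Itô's formula rewrites this as
$$w=\exp\Big(\int_s^t\sigma\cdot dW-\tfrac12\int_s^t|\sigma|^2du+\int_s^ta\,du\Big). \tag{3}$$
Thus `AFDPS` is the case $G=r$. By Girsanov's theorem, for every $G$,
$$\mathbb E^G[w f(X_t)\mid X_s=x]=Q_{s,t}f(x). \tag{4}$$

### 2.4 Implementation

A grid is a sequence $0=t_0<\dots<t_K\le T$. Put $\delta_k=t_{k+1}-t_k$ and $\Delta t=\max_k\delta_k$. The uniform grid is $t_k=kT/K$.

> **Algorithm 1 (`URGE`).** Set $M_0^G=q_0$. For $k=0,\dots,K-1$:
> 1. Draw $x_1,\dots,x_N$ independently from $M_k^G$.
> 2. Move each $x_i$ independently under $\mathbb P^G$ over $[t_k,t_{k+1}]$. Record its endpoint $y_i$ and its weight $w_i$ from (2).
> 3. Set $M_{k+1}^G=\sum_iw_i\delta_{y_i}/(N\bar w)$, where $\bar w=N^{-1}\sum_iw_i$.

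The joint law of $n$ draws from $M_k^G$ is $\mathbb E(M_k^G)^{\otimes n}$. The `AFDPS` system is $M_k^r$.

The Euler–Maruyama version $\widehat M_k^G$ is Algorithm 1 of Wang et al. On $[s,t]$, with $\delta=t-s$ and $\xi=V(s)(W_t-W_s)$, it uses
$$y=x+\delta(v+V^2\nabla G)(x,s)+\xi,$$
$$\log w=r(y,t)-r(x,s)-\nabla G(x,s)\cdot\xi-\tfrac\delta2V(s)^2|\nabla G(x,s)|^2 .$$
It satisfies (4) with the kernel $\widehat Q_{s,t}$, defined like $Q_{s,t}$ but from one unguided Euler step.

## 3 Theoretical Analysis: Equivalence with Finitely Many Particles

We begin with the distance to the target. Put
$$\rho=\frac K{N+K},\qquad b^G=\max_{k\le K}\big\|\mathbb EM_k^G-q_{t_k}\big\| .$$

**Theorem 3.1 (Sharp approximation-freeness).** *Under Assumption A.1:*

1. *On every grid, $b^G\le C\rho$, and $\mathbb E|M_k^G(\varphi)-q_{t_k}(\varphi)|^2\le C\rho$ for all $|\varphi|\le1$.*
2. *If $r$ is inexact, there are $c>0$ and $K_0$, depending on the model, such that $b^G\ge c\rho$ on the uniform grid whenever $\min(N,K)\ge K_0$.*
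3. *If $r$ is exact, then $b^G\le C/N$ on every grid.*
4. *Let $\pi$ be the law of $X_T$ under $\mathbb P^r$ started from $q_0$. On the uniform grid,*
$$\|\mathbb EM_K^G-\pi\|\le C\big(N^{-1}+\sqrt{N/K}\big).$$

*If Assumption A.2 also holds, these bounds hold for $\widehat M^G$ up to an additive error $C\sqrt{\Delta t}$.*

The proof is in Appendix B.1. For inexact $r$ and $N,K\to\infty$ on uniform grids, **the bias tends to zero in total variation, uniformly in time, if and only if $N\Delta t\to\infty$.** The proof of Wang et al. treats resampling at a bounded rate, where this restriction does not arise.

Zhu et al. (2026) link resampling bias to Jensen gaps in their example, and our proof of part 2 also uses a Jensen gap. They also observe that selecting candidates by value imitates gradient guidance, which is the mechanism behind part 4.

We next compare the two systems directly. Each resampling step has an effect of order $1/N$, but most of that effect is common to both. For $y\in(\mathbb R^d)^n$, write $|y|_\infty=\max_j|y_j|$ and $\bar e_\lambda(y)=\sum_je_\lambda(y_j)$.

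**Lemma 3.2 (One-step marginalization).** *Fix $\lambda\ge0$. Let $\tau\in[0,T]$, and let $F:(\mathbb R^d)^n\to\mathbb R$ be measurable with*
$$|F|\le\bar e_\lambda,\qquad \sqrt\tau\,|F(y)-F(y')|\le|y-y'|_\infty\big(\bar e_\lambda(y)+\bar e_\lambda(y')\big). \tag{5}$$
*Start step $k$ of both systems from the same probability measure $m$, having all exponential moments. Then*
$$\big|\mathbb E(M_{k+1}^G)^{\otimes n}(F)-\mathbb E(M_{k+1}^r)^{\otimes n}(F)\big|\le\frac{Cn^5\,m(e_C)}N\,\frac{\delta_k}{\sqrt{\delta_k+\tau}},$$
*with $C$ independent of $\tau$ and $m$. Under Assumption A.2, the same holds for $\widehat M^G$ with $1/N$ replaced by $1/N+\sqrt{\delta_k}$.*

The factor $\delta_k$ makes these errors summable. To use it, we must show that the remaining steps do not amplify them, even when the population is far from its mean-field limit. We do this with a discrete form of the ancestral selection graph of Krone and Neuhauser (1997).

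**Theorem 3.3 (Finite-particle equivalence between `URGE` and `AFDPS`).** *Under Assumption A.1, for all $N,n\ge1$, every grid and every $k\le K$,*
$$\big\|\mathbb E(M_k^G)^{\otimes n}-\mathbb E(M_k^r)^{\otimes n}\big\|\le\frac{Cn^7}N .$$
*If Assumption A.2 also holds, then*
$$\big\|\mathbb E(\widehat M_k^G)^{\otimes n}-\mathbb E(M_k^r)^{\otimes n}\big\|\le Cn^7\Big(\frac1N+\sqrt{\Delta t}\Big).$$

The proofs are in Appendices B.2 and B.3. Note that $N\rho\ge\frac12\min(N,K)$. Hence, for inexact $r$ on uniform grids, **the systems $M^G$ and $M^r$ are closer to each other than to the target flow by a factor of order at least $\min(N,K)$.** In particular, changing the guidance changes the output law by only $O(1/N)$.

## 4 Example: Brownian Motion with a Linear Reward

Take $d=T=1$, $v=0$, $V=1$, $r(x,t)=x$, $G=0$ and $q_0=\mathcal N(1,1)$. Then $q_1=\mathcal N(2,2)$. Since $a\equiv\frac12$, `AFDPS` has $\mathbb EM_K^r=q_1$ on every grid ending at $1$.

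The particle-space scheme that Wang et al. associate with $G=0$ is `FK-Corrector`. Here it moves particles by Brownian motion and weights them with the potential
$$-\tfrac12|\nabla r|^2-\nabla\log p_t\cdot\nabla r=\frac x{1+t}-\frac12 .$$
Let $M_k^{\rm FK}$ be this system, resampled as in Algorithm 1.

**Proposition 4.1 (Optimality).** *In this example:*

1. *There is $c>0$ such that $\|\mathbb EM_K^0-\mathbb EM_K^r\|\ge c/N$ for every $N$ and every grid ending at $1$.*
2. *If $N\to\infty$ and $N/K\to0$ on uniform grids, then $\mathbb EM_K^0\to\mathcal N(2,2)$ and $\mathbb EM_K^{\rm FK}\to\mathcal N(1,2)$ in total variation.*

The proof is in Appendix C. Part 2 shows that two schemes with the same mean-field flow can stay a constant distance apart as $N\to\infty$. Theorem 3.3 therefore does not follow from equality of mean-field generators.

## 5 Conclusion

Girsanov path weights reproduce the finite-particle output of `AFDPS` to the optimal order $1/N$, however often one resamples. For inexact rewards, both methods carry a worst-time bias of order $K/(N+K)$ on uniform grids. Our results concern multinomial resampling on deterministic grids. By conditioning, Theorem 3.3 also covers random grids independent of the particles. We do not treat resampling triggered by the particles themselves, and we have not optimized the dependence of the constants on $d$ and $T$.

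## Appendix A. Mathematical Formulation of the Particle Systems

### A.1 Assumptions

**Assumption A.1.**

1. $V$ is measurable and $0<V_{\min}\le V\le V_{\max}$.
2. $v$ is measurable and Lipschitz in $x$ uniformly in $t$, with $|v(x,t)|\le C\langle x\rangle$.
3. $r$ is $C^2$ in $x$ and $C^1$ in $t$, and $\partial_tr$, $\nabla r$, $\nabla^2r$ are bounded.
4. $\nabla G$ is measurable and bounded.

The next assumption is used only to obtain a rate for the Euler scheme.

**Assumption A.2.** $V$ is Lipschitz, and $|v(x,t)-v(x,s)|\le C\langle x\rangle|t-s|^{1/2}$.

### A.2 Estimates Uniform in the Grid

**Lemma A.3.** *Consider one exact or Euler step on $[s,t]$, of length $\delta$, from $x$ to $y$ and with weight $w$. Fix $\lambda\ge0$.*

*(a) For each real $p$, $\mathbb Ew^p\le e^{C\delta\langle x\rangle}$.*

*(b) For $p\ge1$, $\|\log w\|_p+\|y-x\|_p\le C\sqrt\delta\,\langle x\rangle$. For the exact step with $G=r$, also $\|w-1\|_p\le\delta\, e_C(x)$.*

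*(c) $\mathbb Ee_\lambda(y)\le e_C(x)$. For the exact step, $\mathbb E\sup_ue_\lambda(X_u)\le e_C(x)$.*

*(d) There is a function $\ell:[0,T]\to[\lambda,C]$, independent of the step, such that $\mathbb E[w\,e_{\ell(t)}(y)]\le e^{C\delta}e_{\ell(s)}(x)$.*

*Proof.* Consider the exact step first. Gronwall's inequality gives
$$\sup_u\langle X_u\rangle\le C\Big(\langle x\rangle+\sup_u\Big|\int_s^uV\,dW\Big|\Big).$$
The last supremum has Gaussian tails. This proves (c) and the bound on $y-x$. By Jensen's inequality,
$$\mathbb Ee^{2|p|\int|a|}\le\big(\mathbb Ee^{C\sup_u\langle X_u\rangle}\big)^{\delta/T}\le e^{C\delta\langle x\rangle}.$$
Since $\sigma$ is bounded, (3) and Cauchy–Schwarz give (a) and the rest of (b).

For (d), set $\ell(u)=(1+\lambda)e^{C_0(T-u)}-1$. By (4), we may take $G=r$. The drift of $\exp(\ell(u)\langle X_u\rangle+\int_s^ua)$, divided by this process, is at most
$$\big(\ell'+C_1(1+\ell)\big)\langle X_u\rangle+C_1(1+\ell)^2 .$$
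Here $C_1$ does not depend on $\ell$. Taking $C_0\ge C_1$ proves (d).

For the Euler step, $|y-x-\xi|\le C\delta\langle x\rangle$ and
$$\log w=\chi(x+\xi)-\chi(x)+O(\delta\langle x\rangle),\qquad\chi(z)=r(z,s)-\nabla G(x,s)\cdot z .$$
These give (b) and (c). For any $\phi$ with bounded first and second derivatives, Itô's formula gives
$$\mathbb Ee^{\phi(x+\xi)-\phi(x)}\le\exp\big(C\delta(\|\nabla\phi\|_\infty^2+\|\nabla^2\phi\|_\infty)\big).$$
The choice $\phi=p\chi$ proves (a). The choice $\phi=r(\cdot,s)+\ell(t)\langle\cdot\rangle$ gives, after enlarging $C_1$,
$$\widehat Q_{s,t}e_{\ell(t)}(x)\le\exp\big(\ell(t)\langle x\rangle+C_1\delta(1+\ell(t))\langle x\rangle+C\delta\big).$$
Since $\ell(s)-\ell(t)\ge C_0\delta(1+\ell(t))$, this proves (d). ∎

**Lemma A.4.** *For every $\lambda\ge0$, both the exact and the Euler system satisfy $\mathbb EM_k(e_\lambda)\le C$.*

*Proof.* Take $\ell$ from Lemma A.3(d) so large that $\ell\ge2e\lambda$ and that (a) gives $\mathbb E[w^{-1}\mid x]\le f_k(x)^{\delta_k/T}$, where $f_k=e_{\ell(t_k)}$. Condition on $M_k=m$. Write $M_{k+1}(f_{k+1})=Y/\bar w$, with $Y=N^{-1}\sum_iw_if_{k+1}(y_i)$. By (d) and Jensen's inequality,
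$$\mathbb EY\le e^{C\delta_k}m(f_k),\qquad \mathbb E\bar w^{-1}\le\mathbb Ew_1^{-1}\le m(f_k)^{\delta_k/T}.$$
For $0<p\le\frac12$, Cauchy–Schwarz and Jensen's inequality yield
$$\mathbb E(Y/\bar w)^p\le(\mathbb EY\cdot\mathbb E\bar w^{-1})^p\le e^{C\delta_k}m(f_k)^{p(1+\delta_k/T)}.$$
Put $\theta_k=\frac12e^{-t_k/T}\ge1/(2e)$. Then $\theta_{k+1}(1+\delta_k/T)\le\theta_k$, and $m(f_k)\ge1$. Iteration gives $\mathbb E[M_k(f_k)^{\theta_k}]\le C$. Finally, $M_k(e_\lambda)\le M_k(f_k^{\theta_k})\le M_k(f_k)^{\theta_k}$. ∎

We will use the standard inequality
$$|\mu(f)-\nu(f)|\le\big(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\nu)}\big)\sqrt{\mathrm{KL}(\mu\,\|\,\nu)}. \tag{6}$$
It follows from Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$. The next lemma is the usual coupling by change of measure, applied on a forest.

**Lemma A.5.** *Fix a finite forest over a time interval of length $\tau\in(0,T]$, with at most $n$ branches at any time. Start its roots at $x=(x_j)$ and run the $\mathbb P^r$ dynamics along the branches with independent noises. Let $Y^x$ be the vector of final positions. Then*
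$$|\mathbb EF(Y^x)-\mathbb EF(Y^{x'})|\le C\sqrt{n/\tau}\,|x-x'|_\infty\big(\|F(Y^x)\|_2+\|F(Y^{x'})\|_2\big).$$

*Proof.* Let $t$ be the final time. At time $u$, add $(x_j'-x_j)(t-u)/\tau$ to every branch descending from root $j$. The shifted process starts at $x'$ and ends at $Y^x$. Because $v+V^2\nabla r$ is Lipschitz, its drift differs from the $\mathbb P^r$ drift at its own position by at most $C|x-x'|_\infty/\tau$. By Girsanov's theorem, the relative entropy between the laws of $Y^x$ and $Y^{x'}$ is at most $Cn|x-x'|_\infty^2/\tau$. Apply (6). ∎

## Appendix B. Proofs for Section 3

Appendix B.1 uses Theorem 3.3. Appendices B.2 and B.3 do not use B.1.

### B.1 Sharp Approximation-Freeness

*Proof of Theorem 3.1.* We have $N\rho\ge\frac12\min(N,K)\ge\frac12$. By Theorem 3.3 with $n=1,2$, it is therefore enough to treat $M_k=M_k^r$. Abbreviate $q_k=q_{t_k}$, $Z_k=Z_{t_k}$, $Q_{j,k}=Q_{t_j,t_k}$ and $b=b^r$. Lemma A.3 gives $Z_k^{\pm1}\le C$ and $Q_{j,k}e_\lambda\le e_C$. Let $\bar w_j$ be the mean weight at step $j$, and set
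$$U_k=Z_k^{-1}\prod_{j<k}\bar w_j .$$

**Step 1: Upper bound.** For $|p|\ge1$, convexity gives $\bar w_j^p\le B_j^{\delta_j/T}$, where $B_j=N^{-1}\sum_iw_i^{pT/\delta_j}$. Since $|\log w_i|\le C\delta_j\sup_u\langle X_u^i\rangle$, Lemmas A.3(c) and A.4 give $\mathbb EB_j\le C$. Hölder's inequality then gives $\mathbb EU_k^p\le C$, for positive and negative $p$.

Let $|f|\le e_\lambda$. By (4), the sequence $(Z_j/Z_k)U_jM_j(Q_{j,k}f)$, $j\le k$, is a martingale from $q_k(f)$ to $U_kM_k(f)$. Its increment at step $j$ is $(Z_j/Z_k)U_j$ times the centered mean of the conditionally i.i.d. variables $w_iQ_{j+1,k}f(y_i)$. By the Marcinkiewicz–Zygmund inequality and the moment bounds, each increment has $L^p$ norm at most $C/\sqrt N$, for $p\ge2$. Burkholder's inequality bounds the norm of the sum by $C\sqrt{K/N}$. The moment bounds also bound it by $C$. Hence
$$\|U_kM_k(f)-q_k(f)\|_p\le C\sqrt\rho .$$
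Apply this to $1$ and to $\bar f=f-q_k(f)$, and use the negative moments of $U_k$. Since $\mathbb EM_k(\bar f)=\mathbb E[(1-U_k)M_k(\bar f)]$, we obtain
$$\|U_k-1\|_p+\|M_k(\bar f)\|_p\le C\sqrt\rho,\qquad|\mathbb EM_k(\bar f)|\le C\rho. \tag{7}$$
This proves part 1.

**Step 2: A lower bound on the variance.** Let $r$ be inexact and the grid uniform, with $\delta=T/K$. Put $h_t=(Z_t/Z_T)Q_{t,T}1$ and $\eta(t)=q_t(|h_t-1|)$. For (1) started from $q_0$,
$$\eta(t)=\mathbb E\Big|Z_T^{-1}\mathbb E\big[e^{r(X_T,T)-r(X_0,0)}\mid\mathcal F_t\big]-Z_t^{-1}e^{r(X_t,t)-r(X_0,0)}\Big|.$$
Both terms are continuous in $L^1$, so $\eta$ is continuous. It is not identically zero. Thus $K^{-1}\sum_{k<K}\eta(t_k)^2\ge c_0>0$ for large $K$.

Write $U=U_K$, $h_k=h_{t_k}$ and $s_k=\mathbb E[U_k^2\operatorname{Var}_{M_k}(h_k)]$. The martingale $S_k=U_kM_k(h_k)$ runs from $1$ to $U$. Conditioning each particle on its starting point shows that $\mathbb E(S_{k+1}-S_k)^2\ge s_k/N$. Therefore
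$$\sum_{k<K}s_k\le N\operatorname{Var}U .$$
For $|f|\le1$, the identity $\mathbb E[U_kM_k]=q_k$ and Cauchy–Schwarz give
$$|q_k(h_kf)-\mathbb EM_k(f)|^2\le\mathbb EM_k\big((U_kh_k-1)^2\big)=s_k+\operatorname{Var}S_k\le s_k+\operatorname{Var}U .$$
It follows that $\eta(t_k)^2\le2b^2+2s_k+2\operatorname{Var}U$. Averaging over $k<K$ yields
$$c_0\le2b^2+2\rho^{-1}\operatorname{Var}U .$$
If $b^2\ge c_0/4$, part 2 holds. Otherwise $\operatorname{Var}U\ge c_0\rho/4$, which we now assume.

**Step 3: From variance to bias.** We have $u-1-\log u\ge(u-1)^2/(2+2u)$ and $\mathbb EU=1$. By Cauchy–Schwarz and (7),
$$-\mathbb E\log U\ge\frac{(\operatorname{Var}U)^2}{2\,\mathbb E[(U-1)^2(1+U)]}\ge c\rho. \tag{8}$$
Write $U=\prod_{k<K}\omega_k$, where $\omega_k=\bar w_kZ_k/Z_{k+1}$. Define $g_k$ by $(Z_k/Z_{k+1})Q_{k,k+1}1=1+\delta g_k$. Then $q_k(g_k)=0$ and $\mathbb E[\omega_k\mid M_k]=1+\delta M_k(g_k)$. Lemma A.3(b) gives $|g_k|\le e_C$.

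The fluctuation of $\omega_k$ about its conditional mean has $L^p$ norm at most $C\delta/\sqrt N$. Together with (7), this gives $\|\omega_k-1\|_p\le C\delta\sqrt\rho$. Also $\|\omega_k^{-1}\|_p\le C$. Using $-\log u\le1-u+(u-1)^2/u$, we find
$$-\mathbb E\log U\le-\delta\sum_{k<K}\mathbb EM_k(g_k)+C\rho/K .$$
For large $K$, (8) therefore gives an index $k$ with $|(\mathbb EM_k-q_k)(g_k)|\ge c'\rho$.

Split $g_k$ at $\langle x\rangle=R$. The outer part is bounded by $e^{-R}e_{C+1}$, so by (7) it contributes at most $Ce^{-R}\rho$. The inner part contributes at most $e^{CR}b$. Choosing $R$ to be a large constant proves part 2.

**Step 4: Exact rewards.** If $r$ is exact, then $Q_{t,T}1=Z_T/Z_t$, $q_t$-almost surely. Hence $Z_t^{-1}\exp\int_0^ta$ is a $\mathbb P^r$-martingale. The function $Z_t=\mathbb E^r\exp\int_0^ta$ is absolutely continuous, so this martingale is continuous and of finite variation. It is therefore constant. All weights within a step are then equal, and $\mathbb EM_k=q_k$. This proves part 3.

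**Step 5: Frequent resampling.** Part 4 is trivial for $N=1$, so let $N\ge2$. Put $D_k=\mathbb EM_k^{\otimes2}(|x-x'|^2)$. At step $k$, the moment bounds and Itô's formula give
$$\|w_i/\bar w-1\|_p\le C\delta,\qquad\mathbb E|y_1-y_2|^2\le D_k+C\delta .$$
Consequently,
$$D_{k+1}=(1-N^{-1})\,\mathbb E\big[w_1w_2\bar w^{-2}|y_1-y_2|^2\big]\le(1-N^{-1})D_k+C\delta .$$
Thus $D_k\le Ce^{-k/N}+CN\delta\le CN/(k+1)$.

For $|\varphi|\le1$, let $f_k(x)=\mathbb E^r[\varphi(X_T)\mid X_{t_k}=x]$. By Lemma A.5, $f_k$ is Lipschitz with constant $C(T-t_k)^{-1/2}$ for $k<K$. Since $\sum_i(w_i/\bar w-1)=0$,
$$\mathbb EM_{k+1}(f_{k+1})-\mathbb EM_k(f_k)=\mathbb E\,\frac1N\sum_i\Big(\frac{w_i}{\bar w}-1\Big)\big(f_{k+1}(y_i)-f_{k+1}(y_1)\big).$$
The absolute value is at most $C\delta$ for $k=K-1$. For smaller $k$, it is at most $C\sqrt{N\delta}\,[(k+1)(K-k-1)]^{-1/2}$. These bounds sum to at most $C\sqrt{N/K}$, which proves part 4. ∎

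### B.2 One-Step Marginalization

*Proof of Lemma 3.2.* Write $[s,t]$ for the step, $\delta$ for its length and $Q$ for its kernel, exact or Euler. In this proof, $\alpha\lesssim\beta$ means $\alpha\le Cm(e_C)\beta$. Such bounds can be multiplied, because $m(e_C)^p\le m(e_{pC})$ for $p\ge1$.

Divide all weights by $m(Q1)$. This leaves the algorithm unchanged and makes $\mathbb Ew=1$. Let $\mu$ be the law of one triple $z=(x,y,w)$, and let $\tilde\mu=w\mu$. Lemma A.3(a) and Jensen's inequality give $|\log m(Q1)|\le(\delta/T)\log m(e_C)$. Hence, for fixed $p$ and under both $\mu$ and $\tilde\mu$,
$$\|w-1\|_p+\|y-x\|_p\lesssim\sqrt\delta,\qquad\|w^{\pm1}\|_p+\|e_\lambda(x)\|_p+\|e_\lambda(y)\|_p\lesssim1. \tag{9}$$
Lemma A.3(a) with $p=\pm1,\pm2$ also gives
$$\big|\mathbb E_\mu[w^2-w\mid x]\big|\lesssim\delta\,e_C(x). \tag{10}$$

**Step 1: A common reference law.** Consider two laws for $(z_1,\dots,z_N,I_1,\dots,I_n)$.

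- Under $P$, the $z_i$ are i.i.d. with law $\mu$. The $I_j$ are then drawn independently with probabilities $w_i/(N\bar w)$.
- Under $\tilde P$, the $I_j$ are i.i.d. uniform on $\{1,\dots,N\}$. Given $I$, the $z_i$ are independent, with law $\tilde\mu$ for $i\in\mathcal S=\{I_1,\dots,I_n\}$ and law $\mu$ otherwise.

Evaluate $F$ and $\bar e_\lambda$ at $(y_{I_1},\dots,y_{I_n})$. Then $P(F)=\mathbb EM_{k+1}^{\otimes n}(F)$. By (4), the $y$-marginal of $\tilde\mu$ is $mQ/m(Q1)$. So $\tilde P(F)$ does not depend on $G$, and for exact steps it suffices to bound $P(F)-\tilde P(F)$.

Let $n_i=\#\{j:I_j=i\}$. Then $dP/d\tilde P=e^\Lambda$, where
$$\Lambda=\sum_{i\in\mathcal S}(n_i-1)\log w_i-n\log\bar w .$$
Its linearization is $\Lambda_0=\sum_{i\in\mathcal S}(n_i-1)(w_i-1)-n(\bar w-1)$.

**Step 2: The remainder.** The function $\psi(u)=(u-1)^2/u$ dominates both $(\log u)^2$ and $|u-1-\log u|$. Put
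$$D=\psi(\bar w)+\sum_{j<j'}\mathbf 1\{I_j=I_{j'}\}\,\psi(w_{I_j}).$$
Since $n_i-1\le\binom{n_i}2$, we have $|\Lambda-\Lambda_0|\le nD$ and $\Lambda^2\le2n^2D$. The inequality $|e^\Lambda-1-\Lambda|\le\frac12\Lambda^2(1+e^\Lambda)$ then gives
$$|P(F)-\tilde P(F)-\tilde P(\Lambda_0F)|\le2n^2\big(\tilde P(D\bar e_\lambda)+P(D\bar e_\lambda)\big). \tag{11}$$

Under $\tilde P$ given $I$, the variables $w_i-1$ are independent. All but $|\mathcal S|\le\sqrt{nN}$ of them are centered. By (9) and the Marcinkiewicz–Zygmund inequality, $\|\bar w-1\|_p\lesssim\sqrt{n\delta/N}$. Convexity gives $\|\bar w^{-1}\|_p\lesssim1$. Since $\tilde P(I_j=I_{j'})=1/N$, Hölder's inequality yields $\tilde P(D\bar e_\lambda)\lesssim n^3\delta/N$.

Under $P$, we similarly have $\|\psi(\bar w)\|_p\lesssim\delta/N$ and $\|\bar w^{-1}\|_p+\|M_{k+1}(e_\lambda)\|_p\lesssim1$. For $j\ne j'$ and any $l$,
$$P\big(\psi(\bar w)e_\lambda(y_{I_l})\big)=\mathbb E\big[\psi(\bar w)M_{k+1}(e_\lambda)\big],$$
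$$P\big(\mathbf 1\{I_j=I_{j'}\}\psi(w_{I_j})e_\lambda(y_{I_l})\big)=N^{-1}\mathbb E\big[w_1^2\bar w^{-2}\psi(w_1)\,Y\big].$$
Here $Y=e_\lambda(y_1)$ if $l\in\{j,j'\}$, and $Y=M_{k+1}(e_\lambda)$ otherwise. Both expressions are $\lesssim\delta/N$. Thus the right side of (11) is $\lesssim n^5\delta/N$.

**Step 3: The linear term.** Under $\tilde P$ given $I$, each $w_i-1$ with $i\notin\mathcal S$ is centered and independent of $F$. Therefore
$$\tilde P(\Lambda_0F\mid I)=\sum_{i\in\mathcal S}\Big(n_i-1-\frac nN\Big)\tilde P\big((w_i-1)F\mid I\big).$$
Let $F^{(i)}$ be $F$ with $y_i$ replaced by $x_i$ wherever it occurs. By (10),
$$\big|\tilde P\big((w_i-1)F^{(i)}\mid I\big)\big|\lesssim n\delta .$$
By (5) and (9),
$$\big|\tilde P\big((w_i-1)(F-F^{(i)})\mid I\big)\big|\lesssim n\sqrt\delta\,\min\big(1,\sqrt{\delta/\tau}\big)\lesssim\frac{n\delta}{\sqrt{\delta+\tau}} .$$
The $\tilde P$-expectation of $\sum_{i\in\mathcal S}|n_i-1-n/N|$ is at most $2n^2/N$. Since $\delta+\tau\le2T$, we conclude that
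$$|P(F)-\tilde P(F)|\lesssim\frac{n^5\delta}{N\sqrt{\delta+\tau}} .$$
This holds for exact and Euler steps, and proves the first assertion.

**Step 4: The Euler defect.** It remains to compare $\tilde P(F)$ for the exact kernel $Q$ and the Euler kernel $\widehat Q$. Given $I$, change the laws of the selected endpoints one at a time. There are at most $n$ changes. After integrating out the other endpoints, each change tests $m\widehat Q/m(\widehat Q1)-mQ/m(Q1)$ against a function of one variable. Up to a factor $\lesssim n$, that function satisfies (5). So it suffices to prove, for $f$ on $\mathbb R^d$ satisfying (5), including $f=1$, that
$$|\widehat Qf(x)-Qf(x)|\le e_C(x)\,\delta^{3/2}/\sqrt{\delta+\tau}. \tag{12}$$

Let $Y$ and $\widehat Y$ be the exact and Euler unguided steps from $x$, driven by the same noise. Assumption A.2 gives $\|Y-\widehat Y\|_p\le C\delta^{3/2}\langle x\rangle$. As $r$ is Lipschitz, this proves (12) when $\tau\ge\delta$.

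When $\tau<\delta$, put $Y'=x+\delta v(x,s)+\int_s^tV\,dW$. Girsanov's theorem gives $\mathrm{KL}(Y'\|Y)\le C\delta^2\langle x\rangle^2$. The Gaussians $\widehat Y$ and $Y'$ have the same mean and variance ratio $1+O(\delta)$, so $\mathrm{KL}(\widehat Y\|Y')\le C\delta^2$. Two applications of (6) bound the left side of (12) by $\delta\,e_C(x)$, as required. ∎

### B.3 Finite-Particle Equivalence between `URGE` and `AFDPS`

*Proof of Theorem 3.3.* By shortening the grid, we may take $k=K$. Fix a measurable $\varphi$ on $(\mathbb R^d)^n$ with $|\varphi|\le1$. Let $M_k$ be the `URGE` system. Put $\varepsilon=1/N$ for exact steps and $\varepsilon=1/N+\sqrt{\Delta t}$ for Euler steps.

**Step 1: Two telescoping sums.** Let $\mathcal T_k$ and $\mathcal T_k^r$ be the transition operators of the measure-valued chains $M_k$ and $M_k^r$. Put $u_k(m)=\mathbb E[(M_K^r)^{\otimes n}(\varphi)\mid M_k^r=m]$. Then
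$$\mathbb EM_K^{\otimes n}(\varphi)-\mathbb E(M_K^r)^{\otimes n}(\varphi)=\sum_{k<K}\mathbb E\big[(\mathcal T_k-\mathcal T_k^r)u_{k+1}(M_k)\big]. \tag{13}$$
For an integer $A\ge0$, let $a^A$ be $a$ clipped to $[-A,A]$. Define $u_k^A$ like $u_k$, with the same dynamics but with weights $\exp\int a^A$. Set $u_k^{-1}=0$.

A run of `AFDPS` contains finitely many continuous trajectories. With shared randomness, it therefore coincides with the clipped run for all large $A$, almost surely. So $u_k^A\to u_k$ pointwise and boundedly, and (13) equals $\sum_{A\ge0}\mathcal E_A$, where
$$\mathcal E_A=\sum_{k<K}\mathbb E\big[(\mathcal T_k-\mathcal T_k^r)(u_{k+1}^A-u_{k+1}^{A-1})(M_k)\big].$$

**Step 2: The ancestral graph.** Fix $A$. Build a random graph $\mathcal G$ backward in time, independently of $(M_k)$. Level $K$ has $n_K=n$ vertices. Each vertex at level $k+1$ independently receives an ordered list of $J\ge1$ candidates, where $J$ is geometric with success probability $\alpha_k=e^{-2A\delta_k}$. Each candidate is an independent uniform label in $\{1,\dots,N\}$. The $n_k$ distinct labels that occur form level $k$. Each candidate gives an edge to its label.

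Given positions at some level, run the graph forward with potential $a^B$, where $0\le B\le A$. At step $k$, each level-$k$ vertex moves under $\mathbb P^r$ with its own Brownian motion and receives the weight $w=\exp\int a^B$. Each vertex at level $k+1$ scans its list and copies the endpoint of the first accepted candidate. The last candidate is always accepted. An earlier one is accepted, using an independent uniform variable, with probability
$$\frac{we^{-A\delta_k}-\alpha_k}{1-\alpha_k}\in[0,1].$$
For $A=0$, every list has length one and this rule is not needed.

Averaged over $J$, the scan is rejection sampling from uniform labels with acceptance probability $we^{-A\delta_k}$. It thus returns an exact draw from the weighted population, independently for different vertices. Also, particles with distinct labels start independently from the preceding weighted measure. Backward induction on $k$ gives
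$$u_k^B(m)=\mathbb E_{\mathcal G}\,m^{\otimes n_k}(F_k^B).$$
Here $F_k^B(x)$ is the expectation of $\varphi$ at level $K$, given $\mathcal G$ and positions $x$ at level $k$.

Run $B=A$ and $B=A-1$ with the same randomness. Let $H$ be the difference of the two values of $\varphi$, taking the second to be zero when $A=0$. With $F_k(x)=\mathbb E[H\mid\mathcal G,x]$, we get
$$u_k^A(m)-u_k^{A-1}(m)=\mathbb E_{\mathcal G}\,m^{\otimes n_k}(F_k). \tag{14}$$

**Step 3: The size of the graph.** Let $\Pi_k$ count the directed paths from level $K$ to level $k$, with multiple edges distinguished, and put $\Pi=\Pi_0$. Call a step *neutral* if all its lists have length one. Going backward, the path count never decreases, and it increases at each non-neutral step. So $n_k\le\Pi_k\le\Pi$, and there are at most $\Pi-1$ non-neutral steps.

The variable $J$ has the law of a rate-one Yule process at time $2A\delta_k$. Since $j((j+1)^7-j^7)\le128j^7$, we have $\mathbb EJ^7\le e^{256A\delta_k}$. Given the later levels, $\Pi_k$ is a sum of $\Pi_{k+1}$ possibly dependent copies of $J$. Convexity gives $\mathbb E\Pi_k^7\le\mathbb E\Pi_{k+1}^7\,\mathbb EJ^7$, and hence
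$$\mathbb E\Pi^7\le n^7e^{256AT}. \tag{15}$$

**Step 4: Size and regularity of $F_k$.** Fix $\mathcal G$ and positions $x$ at level $k$. Along each of the $\Pi_k$ paths, concatenate the Brownian increments and solve the $\mathbb P^r$ equation from the corresponding coordinate of $x$. By pathwise uniqueness, every trajectory segment in either run is part of one of these solutions. If $|a|\le A-1$ along all of them, the two runs agree and $H=0$.

Set $\gamma=256T+1$. Use $|a|\le C\langle x\rangle$, a union bound over the paths, and the exponential Markov inequality with Lemma A.3(c). This gives a constant $\lambda$, independent of $A$, such that
$$\mathbb E[H^2\mid\mathcal G,x]^{1/2}\le C\sqrt\Pi\,e^{-\gamma A}\,\bar e_\lambda(x). \tag{16}$$
For $A=0$ the bound is immediate.

Let $l(k)$ be the first non-neutral step with index at least $k$, or $K$ if there is none. Put $\tau_k=t_{l(k)}-t_k$. Between levels $k$ and $l(k)$, the two runs coincide. They form a diffusion on a fixed forest with at most $\Pi$ branches at any time. The function $F_k$ is the expectation of $F_{l(k)}$ at the end of this forest. By conditional Jensen, the $L^2$ norm of that terminal value is bounded by (16). Lemma A.5 now shows that
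$$F_k\big/\big(C\Pi e^{-\gamma A}\big)\quad\text{satisfies (5) with }\tau=\tau_k .$$
When $\tau_k=0$, only (16) is needed.

**Step 5: Summation.** Insert (14) into $\mathcal E_A$. Apply Lemma 3.2 conditionally on $\mathcal G$ and $M_k$, using $n_{k+1}\le\Pi$, and then apply Lemma A.4. Since $\delta_k+\tau_{k+1}=t_{l(k+1)}-t_k$,
$$|\mathcal E_A|\le C\varepsilon\,e^{-\gamma A}\,\mathbb E\Big[\Pi^6\sum_{k<K}\frac{\delta_k}{\sqrt{t_{l(k+1)}-t_k}}\Big].$$
The index $l(k+1)$ takes at most $\Pi$ values. The terms with a given value $l$ sum to at most $\int_0^{t_l}(t_l-t)^{-1/2}dt\le2\sqrt T$. By (15),
$$|\mathcal E_A|\le C\varepsilon\,n^7e^{(256T-\gamma)A}=C\varepsilon\,n^7e^{-A}.$$
Summing over $A\ge0$ and taking the supremum over $\varphi$ proves the theorem. ∎

## Appendix C. Proof for Section 4

*Proof of Proposition 4.1.* **Part 1.** In a step of length $\delta$, the weights are $w_i=e^{\xi_i}$. The increments $\xi_i\sim\mathcal N(0,\delta)$ are independent of the starting points. Hence $\mathbb EM_K^0$ is the convolution of $q_0$ with the laws of the selected increments.

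Put $\omega_i=w_i/(N\bar w)$. By Gaussian integration by parts, a selected increment has mean
$$\sum_i\mathbb E[\omega_i\xi_i]=\delta\Big(1-\mathbb E\sum_i\omega_i^2\Big)\le\delta(1-N^{-1}).$$
So the mean of $\mathbb EM_K^0$ is at least $1/N$ below that of $q_1$.

The density of a selected increment relative to $\mathcal N(\delta,\delta)$ is $g_\delta(y)=e^{\delta/2}\,\mathbb E[\bar w^{-1}\mid\xi_1=y]$. Since $\bar w^{-2}\le N^{-1}\sum_ie^{-2\xi_i}$,
$$|g_\delta'(y)|=N^{-1}e^{\delta/2+y}\,\mathbb E[\bar w^{-2}\mid\xi_1=y]\le Ce^{|y|}/N .$$
The Gaussian Poincaré inequality bounds the corresponding $\chi^2$-divergence by $C\delta/N^2$. Let $g=d\,\mathbb EM_K^0/dq_1$. Tensorization and data processing give
$$\|g-1\|_{L^2(q_1)}^2\le\prod_k(1+C\delta_k/N^2)-1\le C/N^2 .$$
Therefore, for every $R>0$,
$$\frac1N\le\big|q_1\big(x(g-1)\big)\big|\le R\,\|\mathbb EM_K^0-q_1\|+\frac CN\,q_1\big(x^2\mathbf 1_{|x|>R}\big)^{1/2}.$$
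Choose the constant $R$ so that the last term is at most $1/(2N)$. Since $\mathbb EM_K^r=q_1$, this proves part 1.

**Part 2.** The first limit follows from Theorem 3.3. For the second, consider the proofs of Lemmas A.3–A.5 for exact steps with $G=r$, and Step 5 of Appendix B.1. They use only that the drift is Lipschitz with linear growth, and that the weight is $\exp\int a$ for a potential of linear growth. They therefore apply to zero drift and the potential $x/(1+t)-\frac12$. The unweighted dynamics then has terminal law $\mathcal N(1,2)$, so
$$\|\mathbb EM_K^{\rm FK}-\mathcal N(1,2)\|\le C\sqrt{N/K}.$$
This gives the second limit. ∎
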